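# How Many Values Does Rank Perturbation Need?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a matrix $Q$ containing indeterminates, and a finite set $S$ of field elements. We wish to give the indeterminates values from $S$ so that the rank is as large as possible. The *perturbation method* of Geelen [4, 5] starts from any assignment and changes one value at a time. Each change must raise the rank, or keep the rank and enlarge the set of avoidable rows. Berdan [1] implements the method in $O(n^4)$ arithmetic operations and treats submatrices of the Tutte matrix. His algorithms use a value set of linear size, and hence a field of at least linear size.

We show that the known integer ranges are optimal up to additive constants. For Tutte matrices, linearly many values remain necessary for every choice of field and value set, even if any fixed number of indeterminates may change at once. Bipartite graphs behave differently. Over the rationals they need $\Theta(n^{1/2})$ values with two simultaneous changes, and $\Theta(n^{1/3})$ values with any fixed number of three or more.

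We consider three kinds of matrices. A *mixed matrix* is the sum of a constant matrix and a matrix whose non-zero entries are distinct indeterminates. If the constant part is zero, it is a *bipartite matching matrix*. A *Tutte matrix* of a simple graph has entries $z_e$ and $-z_e$ in the two positions given by each edge $e$, and zeros elsewhere. As in [1], the choice of signs is part of the instance. A Tutte matrix is non-singular exactly when the graph has a perfect matching; see [9].

An *evaluation over $S$* gives each indeterminate a value in $S$. A row of a matrix $A$ is *avoidable* if deleting it does not lower the rank, and $D(A)$ denotes the set of such rows. We write $A'\succ A$ if $\operatorname{rank}A'>\operatorname{rank}A$, or if the ranks are equal and $D(A')\supsetneq D(A)$.

An evaluation $A$ of $Q$ over $S$ is a *$t$-trap* if $\operatorname{rank}A<\operatorname{rank}Q$ and no evaluation $A'$ over $S$ that differs from $A$ in at most $t$ indeterminates has $A'\succ A$. A *trap* is a 1-trap. The method is correct from every starting point exactly when there is no trap. The known results are as follows; see [4] and [1, Theorem 1.2] for i), [5] for ii), and [1, Theorem 1.7] for iii).

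**Theorem 1.1** *Over the rationals:*

*i) A mixed matrix with $n$ rows has no trap over $\{1,\dots,n+1\}$.*

*ii) A Tutte matrix of a graph on $n$ vertices has no trap over $\{1,\dots,n\}$.*

*iii) A submatrix of a Tutte matrix with $n$ rows has no trap over $\{1,\dots,2n+3\}$.*

Our first result shows that all three ranges are nearly exact.

**Theorem 1.2** *Let $k\ge2$, and let the field have characteristic zero or odd characteristic $p\ge k$. Each of the following has a trap over $\{1,\dots,k\}$:*

*i) some mixed matrix with $k+1$ rows;*

*ii) some Tutte matrix of a graph with at most $k+12$ vertices;*

*iii) some submatrix of a Tutte matrix with $\lfloor k/2\rfloor+11$ rows.*

Thus for $n\ge14$ the ranges in Theorem 1.1 cannot be shortened to $n-1$, $n-12$ and $2n-21$, respectively. In particular, the factor two in Berdan's bound is necessary for submatrices, although it is unnecessary for the whole Tutte matrix. Taking $k=p$ gives the same conclusions for the size of the prime fields that he proposes to work over.

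One might hope to do better by choosing $S$ carefully, or by changing several indeterminates together. For Tutte matrices and a fixed number of changes, this gains at most a constant factor.

**Theorem 1.3** *Let $t\ge1$.*

*i) Let $S$ be any set of $k\ge2$ elements of any field. Some Tutte matrix of a graph with at most $8t(t+1)(k+1)$ vertices has a $t$-trap over $S$. The graph becomes bipartite when one edge is deleted. If $S=\{1,\dots,k\}\subset\mathbb Q$, the trap can be the evaluation in which every indeterminate equals 1.*

*ii) For every prime power $q$, some Tutte matrix of a graph with $2tq+4t+4$ vertices has a $t$-trap over the whole field $\mathbb F_q$.*

By ii), over a fixed finite field the method must be allowed to change $\Omega(n)$ indeterminates in one step. The next result shows that the one extra edge in i) is essential when $t\ge 2$.

**Theorem 1.4** *Let $t\ge1$ and $\tau=\min(t,3)$.*

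*i) For any set $S$ of $k\ge2$ elements of any field, some bipartite matching matrix with at most $7tk^\tau$ rows has a $t$-trap over $S$.*

*ii) Over the rationals, no bipartite matching matrix with at most $n$ rows has a 2-trap over $\{1,\dots,\lceil5\sqrt n\,\rceil\}$.*

*iii) There is a set of $\lceil(6n)^{1/3}\rceil+6$ positive integers over which, working in the rationals, no bipartite matching matrix with at most $n$ rows has a 3-trap.*

*Parts ii) and iii) also hold for Tutte matrices of bipartite graphs with at most $n$ vertices.*

For fixed $t$, the least number of rational values that excludes all $t$-traps is therefore $\Theta(n)$ for Tutte matrices and $\Theta(n^{1/\min(t,3)})$ for bipartite matching matrices.

We know of no earlier lower bounds for these ranges. The closest work concerns completing $d$ mixed matrices simultaneously. This takes polynomial time over fields with more than $d$ elements [6], and is NP-complete over fields with at most $d$ elements [7]. The elementary obstruction there is that each constraint can forbid one value, and our short proof of Theorem 1.2 i) uses the same idea. The other constructions are harder because they have no constant entries: every edge added to forbid a value can itself be changed. Changing several variables at once was used by Bläser, Jindal and Pandey [2] to approximate the rank of a matrix space. Geelen's method was recently used to place matching in catalytic logspace [3].

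Our lower bounds concern algorithms that make only $\succ$-improving moves, from a worst-case start or, in Theorem 1.3 i), from the all-ones start. They are not lower bounds for the matching problem itself. Indeed, Pfaffians are multilinear, so a Tutte matrix attains its rank over any two-element set. We have not optimized the additive constants or the dependence on $t$, and the set in Theorem 1.4 iii) is not explicit.

## 2 Null Spaces and Observers

Let $K(A)=\{x:x^TA=0\}$ and $\operatorname{null}A=\dim K(A)$. Row $v$ is avoidable exactly when $x_v\ne0$ for some $x\in K(A)$. A skew-symmetric matrix has zero diagonal and even rank, so a singular one of even order has nullity at least two.

We describe an evaluated Tutte matrix by a weighted digraph. An arc $u\to v$ of weight $s$ means $A_{uv}=s$ and $A_{vu}=-s$. Unspecified weights are 1. In a construction, weight $-s$ with $s\in S$ stands for the reversed arc of weight $s$, and an arc of weight zero is omitted. The *equation at $u$* is $(Ax)_u=0$. The space $K(A[R,C])$ consists of the vectors supported on $R$ that satisfy the equations at the vertices of $C$.

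The first lemma is a linear form of the easy half of Tutte's theorem.

**Lemma 2.1** *Let $A$ be a $V\times V$ skew-symmetric matrix and let $U\subseteq V$. Suppose that deleting the rows and columns in $U$ leaves a matrix of nullity at least $d+|U|$. Then $\operatorname{null}A\ge d$. If equality holds, then $D(A)\cap U=\emptyset$.*

**Proof:** Extend the null vectors of the smaller matrix by zeros, and impose the $|U|$ equations at $U$. This gives a subspace of $K(A)$ of dimension at least $d$ whose vectors vanish on $U$. If $\operatorname{null}A=d$, this subspace is all of $K(A)$. ■

Let $A$ be a skew-symmetric matrix on $V$, called the *core*. To attach an *observer* for a linear form $\varphi(x)=\sum c_vx_v$, add two vertices $o$ and $f$, an arc $f\to o$, and arcs $o\to v$ of weight $c_v$. The equation at $o$ reads $x_f=\varphi(x)$, and we call $f$ the *readout*. The form may involve core vertices and earlier readouts. The edges $of$ extend any perfect matching of the core.

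**Lemma 2.2** *Let $\hat A$ be obtained from $A$ by attaching observers, and let $O$ be the set of their vertices $o$.*

*i) Every vector of $K(\hat A)$ vanishes on $O$, and restriction to $V$ is an isomorphism from $K(\hat A)$ to $K(A)$.*

*ii) Let $\hat A'$ be obtained by changing weights of $\hat A$, and suppose its core $A'$ has nullity at least $d$. Then $\operatorname{null}\hat A'\ge d$. If equality holds, every $x\in K(\hat A')$ vanishes on $O$ and restricts to a vector of $K(A')$.*

**Proof:** The equations at the readouts, taken from last to first, force $x$ to vanish on $O$. The equations at $V$ are then those of $A$, and the equations at $O$ determine the readouts. This proves i). Deleting $O$ from $\hat A'$ leaves $A'$ together with $|O|$ zero rows and columns, so ii) follows from Lemma 2.1. ■

## 3 Changing One Indeterminate

In this section we prove Theorem 1.2. Put $S=\{1,\dots,k\}$ and $m=\lfloor k/2\rfloor$. The characteristic is zero or greater than $2m$.

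### 3.1 Mixed Matrices

**Proof of Theorem 1.2 i):** Take rows $0,1,\dots,k$ and indeterminates $y,z$. Let the $k+1$ columns express the equations

$$x_1=(z-1)x_0,\qquad x_s=x_1-(s-1)x_0\quad(2\le s\le k),\qquad (y-1)x_1=0.$$

The determinant is $\pm(y-1)(z-1)$. At $y=z=1$ the nullity is one, and every row except row 1 is avoidable. Changing $y$ does not alter the null space. Changing $z$ to $s\ge2$ leaves the nullity equal to one and forces $x_s=0$. Hence $y=z=1$ is a trap. ■

### 3.2 A Gadget

Let $h=m+1$ and $J=\{\pm1,\dots,\pm m\}$. The matrix $H$ has vertex set $B=\{v_0,\dots,v_4,b_0,b_1,b_2\}$ and consists of three directed cycles:

- the *pentagon* $v_0\to v_1\to v_2\to v_3\to v_4\to v_0$, with weights 1;
- the *triangle* $b_0\to b_1\to b_2\to b_0$, with weights 1;
- the *square* $v_2\to b_0\to v_4\to b_2\to v_2$, with weights $h$.

Suppose the weight of one arc of the square, with ends $v\in\{v_2,v_4\}$ and $b\in\{b_0,b_2\}$, is changed to another value of $S$. This adds some $\eta\in J$ to entry $(v,b)$ and subtracts it from entry $(b,v)$. Call the result $H_\eta$, and put $H_0=H$. The next lemma says that $H_\eta$ acts like one arc $v_0\to b_0$ of weight $\eta$, whichever arc was changed.

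**Lemma 3.1** *i) For all $\lambda,\mu$, there is exactly one vector $x$ with $x_{v_0}=\lambda$ and $x_{b_0}=\mu$ that satisfies the equations of $H_\eta$ at the other six vertices. For this vector,*

$$x_{v_1}=\lambda+\eta\mu,\qquad (H_\eta x)_{v_0}=\eta\mu,\qquad (H_\eta x)_{b_0}=-\eta\lambda.$$

*If $\eta=0$, then $x$ equals $\lambda$ on the pentagon and $\mu$ on the triangle.*

*ii) If one weight of $H$ outside the square is changed arbitrarily, the nullity is still at least two.*

**Proof:** The equations at $v_1,v_3,b_1$ give $x_{v_2}=x_{v_4}=\lambda$ and $x_{b_2}=\mu$. All terms containing $h$ now cancel. Write $[P]=1$ if $P$ holds and $[P]=0$ otherwise. The equations at $v_4,v_2,b_2$ give

$$x_{v_3}=\lambda+[v=v_4]\eta\mu,\qquad x_{v_1}=x_{v_3}+[v=v_2]\eta\mu,\qquad x_{b_1}=\mu-[b=b_2]\eta\lambda.$$

Finally, $(H_\eta x)_{v_0}=x_{v_1}-\lambda$ and $(H_\eta x)_{b_0}=x_{b_1}-\mu-[b=b_0]\eta\lambda$. This proves i).

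By i), the indicator vectors of the pentagon and the triangle lie in $K(H)$. A change inside one of these cycles leaves the indicator of the other in the null space. Since $|B|$ is even, ii) follows. ■

### 3.3 The Tutte Matrix

**Proof of Theorem 1.2 ii):** We first enlarge $H$. Give $v_0\to v_1$ weight $h$. For each $j\in J$, add a vertex $u_j$, an arc $u_j\to v_1$, and an arc $v_0\to u_j$ of weight $1+j$. For $1\le i\le m$, add an arc $u_{-i}\to u_i$ of weight $2i$. Call this matrix $H^+$.

The equation at $u_j$ is $x_{v_1}-(1+j)x_{v_0}-2j\,x_{u_{-j}}=0$. Together these equations are equivalent to

$$x_{u_j}=\frac{(1-j)x_{v_0}-x_{v_1}}{2j}\qquad(j\in J).\tag{1}$$

Since $J=-J$, they imply

$$\sum_j x_{u_j}=-m\,x_{v_0},\qquad \sum_j(1+j)x_{u_j}=-m\,x_{v_1}.$$

The left sides of the equations at $v_1$ and $v_0$ thus become $x_{v_2}-x_{v_0}$ and $x_{v_1}-x_{v_4}$. So eliminating the $u_j$ returns exactly the equations of $H$, or those of $H_\eta$ if the square has been changed.

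Now add vertices $r_1,r_2,a_1,a_2$, all four arcs $r_i\to a_j$, and arcs $a_1\to v_0$ and $a_2\to b_0$. Call the result $A$. It has $2m+12$ vertices, and its weights have absolute value at most $2m\le k$. The graph has the perfect matching

$$r_1a_1,\quad r_2a_2,\quad v_0v_1,\quad v_3v_4,\quad v_2b_0,\quad b_1b_2,\quad u_iu_{-i}\ \ (1\le i\le m).$$

Let $\eta\in J\cup\{0\}$ describe the square. By Lemma 3.1, the equations reduce to

$$x_{a_1}=\eta\mu,\qquad x_{a_2}=-\eta\lambda,\qquad \lambda=x_{r_1}+x_{r_2}=\mu,\qquad x_{a_1}+x_{a_2}=0.$$

The last equation follows from the others, so the nullity is two for every $\eta$. By (1),

$$x_{u_j}=-\lambda\,\frac{j+\eta}{2j}.$$

For $\eta=0$, every vertex except $a_1,a_2$ is avoidable. For $\eta\in J$, the vertex $u_{-\eta}$ is not avoidable. Thus no change in the square is an improvement.

Consider a change outside the square. The matrix $H^+$ has one null vector supported on the triangle, and one supported on the pentagon and the $u_j$. At least one of them survives the change. Since the order is even, the changed $H^+$ has nullity at least two.

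Deleting $U=\{a_1,a_2\}$ leaves this matrix and two isolated vertices, so it leaves nullity at least four. By Lemma 2.1, the whole matrix has nullity at least two, and in the case of equality neither $a_1$ nor $a_2$ is avoidable. Again there is no improvement, so $A$ is a trap. ■

### 3.4 A Submatrix of the Tutte Matrix

Here we make a null vector depend quadratically on $\eta$, so that one row can forbid two values.

**Proof of Theorem 1.2 iii):** Start from $H$ and let

$$R=B\cup\{y,y',f_0,f_1,\dots,f_m\},\qquad C=B\cup\{c_0,c_1,c_2,g_1,\dots,g_m\}.$$

Add arcs $b_0\to y$ and $f_0\to v_0$. Join the vertices of $C\setminus R$ to $R$ so that their equations are

$$\begin{aligned}
c_0:&\quad x_{v_0}+x_y-x_{b_0}=0,\\
c_1,\ c_2:&\quad x_y+x_{y'}=0,\\
g_j:&\quad x_{f_{j-1}}-x_{f_j}-2j\,x_{v_0}=0.
\end{aligned}$$

Let $A$ be the $R\times C$ submatrix. It is square of order $m+11$, and its weights have absolute value at most $2m$.

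Let $\eta\in J\cup\{0\}$ describe the square. By Lemma 3.1, the equations at $b_0$ and $v_0$ become $x_y=\eta\lambda$ and $x_{f_0}=\eta\mu$. The null space is therefore one-dimensional, with

$$x_y=-x_{y'}=\eta\lambda,\qquad \mu=(1+\eta)\lambda,\qquad x_{f_j}=(\eta-j)(\eta+j+1)\lambda\quad(0\le j\le m).$$

If we take $\eta=1$ and replace the equation at $c_2$ by $x_y+2x_{y'}=0$, only the zero solution remains. So the symbolic submatrix is non-singular.

Taking $\eta=0$ gives $D(A)=R\setminus\{y,y',f_0\}$. Every change in the square loses a row of $D(A)$. It loses $f_\eta$ if $\eta\ge1$, it loses $b_0$ if $\eta=-1$, and it loses $f_{-\eta-1}$ if $\eta\le-2$.

Consider any other change, and the vectors supported on $D(A)=B\cup\{f_1,\dots,f_m\}$. By Lemma 3.1 ii), those satisfying the equations at $B$ form a space of dimension at least $m+2$. The equations at $c_1,c_2$ hold automatically, and only $m+1$ equations remain. Hence the changed matrix has a non-zero null vector supported on $D(A)$. Either its rank is lower than that of $A$, or its rank is the same and it has no new avoidable row. Thus $A$ is a trap. ■

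## 4 Changing Several Indeterminates

We now prove Theorem 1.3. Multiplying all values by a non-zero constant preserves traps, so assume $1\in S$.

### 4.1 Required Results

Let $L\ge4$ be even, and let $\ell$ be odd with $0<\ell<L$. The core $A$ consists of a directed cycle $c_0\to c_1\to\dots\to c_{L-1}\to c_0$ and vertices $a_i,a_i',r_i,r_i'$ for $1\le i\le t$. Write $r_0=c_\ell$. For $1\le i\le t$, add the arcs

$$a_i\to r_i,\quad a_i'\to r_i,\quad r_i'\to a_i,\quad r_i'\to a_i',\quad a_i\to r_{i-1},\quad c_0\to a_i.$$

All weights are 1. Let $V$ be the vertex set and let $U=\{a_i,a_i':1\le i\le t\}$. The *cycle matrix* is the principal submatrix on $c_0,\dots,c_{L-1}$. The core graph has a perfect matching, consisting of the edges $a_ir_i$ and $a_i'r_i'$ and alternate edges of the cycle.

**Lemma 4.1** *The space $K(A)$ is spanned by the indicator $\xi$ of $V\setminus U$ and the indicator of $\{r_t,r_t'\}$. After any $t$ or fewer changes of weights, the nullity is at least two.*

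**Proof:** Let $x\in K(A)$. The equation at $r_i'$ gives $x_{a_i}+x_{a_i'}=0$. For $1\le i<t$, the equation at $r_i$ then gives $x_{a_{i+1}}=0$. Adding the equations at the $c_j$ with $j$ odd gives $x_{a_1}=0$. Thus $x$ vanishes on $U$.

The remaining equations say that $x$ is constant on each parity class of the cycle, and that $x_{r_i}=x_{r_i'}$ and $x_{r_{i-1}}=x_{c_0}$ for $1\le i\le t$. This proves the first statement.

The set $X=\{r_i,r_i':1\le i\le t\}$ has all its neighbours in $U$, and $|X|=|U|$. For arbitrary weights, the determinant of the core is therefore $\det(A[U,X])^2$ times the determinant of the cycle matrix. The matrix $A[U,X]$ is block triangular, with $t$ diagonal blocks $A[\{a_i,a_i'\},\{r_i,r_i'\}]$. These blocks and the cycle matrix are initially singular, and they involve disjoint sets of arcs. After $t$ changes, one of these $t+1$ matrices is still singular. Since $|V|$ is even, the nullity is at least two. ■

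We *guard* a linear form $\varphi$ with $\varphi(\xi)\ne0$ by attaching $t$ separate observers for it. Let $\hat A$ be obtained by guarding some forms. By Lemma 2.2 i), it has nullity two, and $D(\hat A)$ consists of all vertices outside $U\cup O$.

**Lemma 4.2** *Suppose $\hat A'$ differs from $\hat A$ in at most $t$ weights and $\hat A'\succ\hat A$. Then the following hold.*

*i) Every vector of $K(\hat A')$ satisfies the equations of the changed core.*

*ii) The changed cycle matrix is non-singular.*

*iii) No guarded form vanishes identically on $K(\hat A')$.*

**Proof:** Lemmas 4.1 and 2.2 give $\operatorname{null}\hat A'\ge2$. Since $\hat A'\succ\hat A$, equality holds and $D(\hat A')\supsetneq D(\hat A)$. Lemma 2.2 ii) now gives i).

Suppose the changed cycle matrix is singular. Deleting $U\cup O$ leaves this matrix and $|U|+|O|$ isolated vertices. Lemma 2.1 then gives $D(\hat A')\subseteq D(\hat A)$, a contradiction. This proves ii).

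In particular, at least one change is on the cycle. At most $t-1$ changes are elsewhere, so each guarded form $\varphi$ has an unchanged observer. Its readout $f$ satisfies $x_f=\varphi(x)$ on $K(\hat A')$, and $f\in D(\hat A)\subseteq D(\hat A')$. This proves iii). ■

### 4.2 Arbitrary Sets of Values

**Proof of Theorem 1.3 i):** Let $\ell$ be the odd member of $\{t+1,t+2\}$, and let $L=2\ell$. For each $j\notin\{0,\ell\}$ and each $s\in S\setminus\{1\}$, guard the two forms

$$s\,x_{c_{j+1}}-x_{c_{j-1}}\qquad\text{and}\qquad x_{c_{j+1}}-s\,x_{c_{j-1}}.\tag{2}$$

Indices are taken modulo $L$. Both forms are non-zero at $\xi$. The resulting $\hat A$ is a singular evaluation over $S$ for a graph with a perfect matching.

Suppose $\hat A'\succ\hat A$ differs from it in at most $t$ values. By Lemma 4.2 ii), some arc of the cycle has changed. Take a maximal path of changed cycle arcs. Its length is at most $t<\ell$, so one of its ends is a vertex $c_j$ with $j\notin\{0,\ell\}$. This vertex has degree two in the core, and exactly one of its two core arcs has changed. Its equation in the changed core therefore says that one of the forms (2) vanishes. This contradicts Lemma 4.2 i) and iii), so $\hat A$ is a $t$-trap.

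The core has at most $6t+4$ vertices. The observers contribute $4t(2\ell-2)(k-1)\le8t(t+1)(k-1)$ more.

Delete the edge $a_1c_\ell$. The core is then bipartite, with the even cycle vertices and $X$ on one side. Each form (2) involves only one side, so attaching the observers keeps the graph bipartite.

Finally, let $S=\{1,\dots,k\}\subset\mathbb Q$. Up to sign, the forms (2) come in families $s\,x_u-x_v$ with $2\le s\le k$. Replace each family of $k-1$ observers by a chain of $k$ observers with equations

$$x_{f_1}=x_u,\qquad x_{f_2}=x_{f_1}+x_u-x_v,\qquad x_{f_s}=x_{f_{s-1}}+x_u\quad(3\le s\le k).$$

Use $t$ separate copies of each chain. An unchanged chain has $x_{f_s}=s\,x_u-x_v$ for $s\ge2$, and all readouts are non-zero on the extension of $\xi$. Lemma 4.2 and the argument above therefore apply with unchanged chains in place of unchanged observers.

Every arc now has weight 1, and the bipartition extends as before. There are at most $6t+4+8t(t+1)k\le8t(t+1)(k+1)$ vertices. ■

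### 4.3 Finite Fields

**Proof of Theorem 1.3 ii):** Take $L=4$ and $\ell=1$. Guard the $q$ forms $x_{c_0}-\gamma x_{a_1}$ with $\gamma\in\mathbb F_q$, each of which equals 1 at $\xi$. The graph has $4+4t+2tq$ vertices and a perfect matching.

Suppose $\hat A'\succ\hat A$ differs from $\hat A$ in at most $t$ values. Let $w_j$ be the new weight of $c_j\to c_{j+1}$, and let $s$ be the new weight of $a_1\to c_1$. By Lemma 4.2 i), every null vector satisfies

$$w_1x_{c_2}-w_0x_{c_0}=s\,x_{a_1},\qquad w_3x_{c_0}-w_2x_{c_2}=0.$$

By Lemma 4.2 ii), $w_1w_3-w_0w_2\ne0$. Solving these equations gives $x_{c_0}=\gamma x_{a_1}$ for some $\gamma\in\mathbb F_q$ that does not depend on $x$. This contradicts Lemma 4.2 iii). ■

## 5 Bipartite Matching Matrices

In this section each column is regarded as a linear form on vectors indexed by the rows.

### 5.1 The Lower Bound

**Proof of Theorem 1.4 i):** Again assume $1\in S$. Begin with rows $r_i,r_i'$ and columns $a_i,a_i'$ for $0\le i\le t$, where

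$$a_i(x)=x_{r_i}+x_{r_i'}+x_{r_{i+1}},\qquad a_i'(x)=x_{r_i}+x_{r_i'}.$$

The term $x_{r_{t+1}}$ is omitted. The null space of this core is spanned by $\xi=e_{r_0}-e_{r_0'}$. The core is block triangular with $t+1$ singular diagonal blocks, so it remains singular after any $t$ changes.

Consider each form $\varphi$ with $\varphi(\xi)\ne0$ that arises from $a_0$ or $a_0'$ by changing at most $t$ of its non-zero entries to values in $S$. These columns have three and two non-zero entries, so there are at most $5k^\tau$ such forms. For each one, add $t$ new columns $\varphi(x)+x_f$, each with its own new row $f$.

The resulting square matrix $A$ has at most $2t+2+5tk^\tau\le7tk^\tau$ rows, and its graph has a perfect matching. Its nullity is one, and $D(A)$ consists of $r_0,r_0'$ and all the new rows. It too remains singular after any $t$ changes.

Let $A'$ result from at most $t$ changes, and suppose it has nullity one. There are two cases.

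*Case I:* Both changed columns $a_0,a_0'$ vanish at $\xi$. Then all core columns vanish on the span of $\xi$ and the vectors $e_f$. The dimension of this span exceeds the number of new columns. So $A'$ has a non-zero null vector supported on $D(A)$, and $D(A')\subseteq D(A)$.

*Case II:* One of $a_0,a_0'$ has become a form $\varphi$ with $\varphi(\xi)\ne0$. At most $t-1$ changes lie outside the core, so some column $\varphi(x)+x_f$ is unchanged. Every null vector then has $x_f=0$, and row $f$ is no longer avoidable.

In neither case is $A'\succ A$. ■

### 5.2 Finding a Column to Perturb

For the upper bounds we work over $\mathbb Q$. Let $X$ be a matrix with at most $n$ rows whose non-zero entries are distinct indeterminates, possibly with minus signs. Let $A$ be an evaluation by non-zero values with $\operatorname{rank}A<\operatorname{rank}X$. Put $Y=D(A)$, and choose $x\in K(A)$ with support exactly $Y$.

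**Lemma 5.1** *At least one of the following holds.*

*i) There is an indeterminate such that every change of its value raises the rank.*

*ii) There are a column $j$ and a vector $w$ with $w^TA=e_j^T$, and column $j$ has non-zero entries in distinct rows $i,i'\in Y$ and in a row $u\notin Y$ with $w_u\ne0$.*

**Proof:** Let $N$ be the set of columns having a non-zero entry in a row of $Y$. Suppose some $j\in N$ has $e_j^T$ outside the row space of $A$. Choose $i\in Y$ with $A_{ij}\ne0$. Since $x_i\neq0$, the vector $e_i$ is outside the column space. Adding a non-zero multiple of $e_ie_j^T$ then raises the rank, so i) holds.

Otherwise there is a matrix $W$, with rows indexed by $N$, such that row $j$ of $WA$ is $e_j^T$. Write $M=A[Y,N]$. We have

$$|Y|-\operatorname{rank}M=\operatorname{null}A>\operatorname{null}X\ge|Y|-|N|,$$

so $\operatorname{rank}M<|N|$. Let $\bar Y$ be the set of rows outside $Y$, and put

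$$P=W[N,Y]\,M,\qquad\text{so that}\qquad I-P=W[N,\bar Y]\,A[\bar Y,N].$$

For $v\in Y$, row $v$ of $MWA$ equals row $v$ of $A$. Hence row $v$ of $MW$ differs from $e_v^T$ by a vector of $K(A)$, and so it vanishes on $\bar Y$. This gives $M(I-P)=0$, and therefore $P(I-P)=0$.

Thus $I-P$ is idempotent. It is non-zero because $\operatorname{rank}P<|N|$, so its trace is a positive integer. Hence $W_{ju}A_{uj}\ne0$ for some $j\in N$ and $u\in\bar Y$. Let $w^T$ be row $j$ of $W$. Column $j$ has a non-zero entry in $Y$ and vanishes at $x$, so it has at least two non-zero entries in $Y$. ■

Assume ii) holds. Subtracting a multiple of $x$ from $w$, we may suppose $w_i=0$; this does not alter $w_u$. Give the indeterminates in positions $(i,j)$, $(i',j)$, $(u,j)$ new values $z,z',c$. Let $A'$ be the new matrix, and let $\alpha$ and $\beta$ be the values of its column $j$ at $x$ and at $w$. Up to a fixed non-zero factor, $\beta/\alpha$ equals

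$$\rho(z,z',c)=\frac{c+\gamma z'+\beta_0}{z+\lambda z'+\alpha_0}\tag{3}$$

for some constants $\alpha_0,\beta_0,\gamma,\lambda$ with $\lambda\ne0$.

**Lemma 5.2** *If $\rho$ takes at least $n$ distinct values on a set of triples with non-zero denominator, then one of these triples gives $A'\succ A$.*

**Proof:** Since $e_j^T$ is in the row space of $A$, deleting column $j$ lowers the rank by one. The remaining columns vanish at both $x$ and $w$. If $\alpha\ne0$, the new column is outside their span, so $\operatorname{rank}A'=\operatorname{rank}A$.

The vector $\beta x-\alpha w$ lies in $K(A')$. It is non-zero at $u$, and it is non-zero at $v\in Y$ unless $\beta/\alpha=w_v/x_v$. This excludes at most $|Y|\le n-1$ ratios. Any other ratio gives $D(A')\supseteq Y\cup\{u\}$. ■

### 5.3 Counting the Ratios

**Proof of Theorem 1.4 ii):** Let $k=\lceil5\sqrt n\,\rceil$. By Lemma 5.1, we may assume that ii) of that lemma holds. Keep $z'$ at its current value and let $(z,c)$ range over $\{1,\dots,k\}^2$.

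Suppose $\rho$ takes fewer than $n$ values. Then the grid is covered by at most $n$ rational lines through one point, including the line on which the denominator vanishes. If a line has primitive integer direction $(a,b)$ and $r=\max(|a|,|b|)$, it contains at most $1+k/r$ grid points. There are at most $4r$ directions for each $r$. Treating $r\le\sqrt n/2$ and $r>\sqrt n/2$ separately gives

$$k^2\le n+\sum_{r\le\sqrt n/2}4r\cdot\frac kr+n\cdot\frac{2k}{\sqrt n}\le n+4k\sqrt n.$$

This is false for $k\ge5\sqrt n$. So Lemma 5.2 gives an improvement that changes at most two values. ■

**Proof of Theorem 1.4 iii):** Let $k=\lceil(6n)^{1/3}\rceil+6$. Call $s\in\mathbb C^k$ *bad* if, for some complex parameters with $\lambda\ne0$, the function (3) takes fewer than $n$ values on those triples of coordinates of $s$ at which it is defined. By Lemmas 5.1 and 5.2, it suffices to find a tuple of distinct positive integers that is not bad.

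First let the coordinates of $s$ be algebraically independent over $\mathbb Q$, and fix any parameters. The field $E=\mathbb Q(\alpha_0,\beta_0,\gamma,\lambda)$ has transcendence degree at most four. So some $k-4$ coordinates of $s$ are algebraically independent over $E$.

For distinct variables $z,z',c$, the fraction (3) is in lowest terms and involves all three variables. Different three-element subsets of our $k-4$ coordinates, each taken in any one order, therefore give different values of $\rho$. There are $\binom{k-4}{3}\ge(k-6)^3/6\ge n$ such subsets. Thus $s$ is not bad.

Being bad is a first-order condition in the language of fields. By quantifier elimination for algebraically closed fields [8], the bad tuples form a finite union of sets, each given by polynomial equations and inequations over $\mathbb Q$. None of these sets contains a tuple with algebraically independent coordinates, so each lies in the zero set of a non-zero polynomial. The product of these polynomials is non-zero at some tuple of distinct positive integers, and that tuple is not bad. ■

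It remains to prove the last statement of Theorem 1.4. A Tutte matrix of a bipartite graph has the form

$$\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},$$

with $X$ as in Section 5.2. The rank of an evaluation is twice that of the corresponding evaluation $A$ of $X$. Its avoidable rows are the avoidable rows and the avoidable columns of $A$.

Each improvement found above either raises the rank of $A$, or changes a single column that lies outside the span of the other columns both before and after the change. In the second case the linear dependencies among the columns are unchanged, and so are the avoidable columns. The same change therefore improves the evaluation of the Tutte matrix. ■
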